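# Misspecified Learning and Stability Against All Entrants

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Libgober (2025) compare two possibly misspecified models by the equilibrium payoffs of their adherents. We ask when some model is evolutionarily stable against *every* entrant model. Agents play a finite symmetric game, hold compact and continuous models, observe actions and their own payoffs, and see an informative but possibly noisy cue of the opponent's group. Let $\lambda$ be the probability that an entrant emits a cue that no resident emits. For generic payoffs, such a model exists if and only if, for some pure action $k$, the strategies that play $k$ with probability at least $1-\lambda$ satisfy two conditions: none earns more against itself than $k$ does, and one holds every opponent to at most that payoff. These actions are exactly the outcomes that a stable model can uniquely sustain. They are the pure symmetric Nash equilibria when $\lambda=0$ and the pure efficient strategies when $\lambda=1$. The stable model can be chosen to fit its adherents' data perfectly in the absence of entrants. For each $\lambda>0$, there is an open set of social dilemmas in which a stable model exists, yet no fixed preference and no correctly specified model is stable.

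## 1 Introduction

People who learn through a wrong model of the world can earn more than people who hold the right one. He and Libgober (2025, henceforth HL) make this point in a framework where models compete through the objective payoffs of their adherents. They show that the correct model can be invaded, and that sometimes only an entrant who learns from data can invade it.

Where does this selection come to rest? Is there a model that no other model can invade, and if so, how do its adherents behave? We answer these questions for generic finite symmetric games. We also drop HL's assumption that agents recognize each other's groups perfectly, which is the target of a standard objection to the indirect evolutionary approach (Samuelson, 2001).

### 1.1 Summary of the Setup

Residents and entrants match at random to play a finite symmetric game with payoffs $u$. Each agent sees a cue of her opponent's group. Any informative cue structure with finitely many cues is allowed.

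A model is a compact, continuously parametrized family of conjectures about the payoff distribution at each action profile. In equilibrium, agents adopt the conjectures that best fit their pooled experience, and they best respond to correct forecasts of their opponents' play. As in HL, the game may be drawn from finitely many statistically identifiable situations.

A resident model is *universally stable* if it passes HL's stability test against each entrant model: whenever the entrants are rare enough, the residents earn weakly more in every equilibrium.

### 1.2 The Behavior of Universally Stable Models

Let $\lambda$ be the probability that an entrant emits a cue that residents never emit. Call a pure action $k$ *admissible* if

$$\max_{b:\ b(k)\ge 1-\lambda}u(b,b)\le u(k,k)\qquad\text{and}\qquad \min_{a:\ a(k)\ge 1-\lambda}\ \max_i\,u(i,a)\le u(k,k), \tag{1}$$

where $a$ and $b$ range over mixed strategies. The first inequality says that entrants cannot gain by recognizing each other. The second says that residents recognize entrants often enough to punish them.

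Theorem 1 shows that, for generic payoffs, a universally stable model exists if and only if every situation has an admissible action. The admissible actions are exactly the outcomes that such a model can uniquely sustain. So the cue structure matters only through $\lambda$, and as $\lambda$ rises from 0 to 1 the prediction passes from Nash equilibrium to efficiency.

Sufficiency rests on belief endogeneity. Residents must punish arbitrarily small deviations, without punishing each other, using one subjective game against all opponents. We construct a model whose adherents infer from their data how common deviations are, and retaliate only against opponents who deviate much more than is common. Theorem 2 shows that this model has a uniform invasion barrier and tolerates false alarms that are rare relative to the entrants. Necessity rests on a fixed-point argument showing that a mixed outcome can always be exploited.

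### 1.3 Applications

For every $\lambda>0$, there is an open set of social dilemmas in which a universally stable model exists, but every such model is misspecified and has more than one parameter (Proposition 1). When entrants who recognize each other can improve on a dominant action, every universally stable model does strictly worse than the correct model while it is rare (Proposition 2). HL show by example that a model can be weak when rare and strong when common. In these games, stability requires this pattern.

We also consider the more permissive *focal* criterion, under which entry leaves play among residents unchanged. With perfect recognition, focal stability is equivalent to efficiency in every finite symmetric game, so a focally stable outcome always exists (Theorem 3).

### 1.4 Related Literature

We build on the equilibrium and stability concepts of HL, which in turn use the inference criterion of Berk (1966) and Esponda and Pouzo (2016). HL study threats to the correct model and contests between particular pairs of models. Fudenberg and Lanzani (2023) and Frick, Iijima, and Ishii (2024) compare misspecifications by their payoffs in decision problems. Pin and Rozzi (2026) study the evolution of conformity under a given misspecification.

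The closest work on preference evolution is Dekel, Ely, and Yilankaya (2007, henceforth DEY). They show that stable outcomes are efficient when preferences are observed and Nash when they are not (see also Ely and Yilankaya, 2001, and Ok and Vega-Redondo, 2001). They also examine robustness near both extremes, as do Tu and Juang (2018) with multiple populations. With learning models as types, we obtain an exact condition for generic games at every degree of observability.

Other enlargements of the type space give other answers. Herold and Kuzmics (2009) let utility depend on the opponent's type and find that inefficient outcomes can then be stable under perfect observability. Our agents cannot have such preferences. Von Widekind (2005) uses non-expected utility to obtain stable outcomes in all $2\times2$ games. Heller and Mohlin (2019) add costly deception and characterize stability by efficiency and a bound on the gain from deviating.

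Several ingredients are borrowed. The first inequality in (1) is a limited form of Robson's (1990) secret handshake. The role of conclusive cues echoes Bagwell (1995). Lemma 1 uses Brier's (1950) scoring rule, and is similar in spirit to Bohren and Hauser's (2023) representation of updating biases by misspecified models. That self-correcting misspecified beliefs can pin down action frequencies goes back to Nyarko (1991) and Esponda and Pouzo (2016). The imitation device in Theorem 3 adapts the Copycat algorithm of Feldman, Kalai, and Tennenholtz (2010).

## 2 Environment and Stability Concept

### 2.1 Objective Primitives

The action set $X$ is finite, with $|X|\ge2$. Write $\Delta=\Delta(X)$ and identify each action with a vertex of $\Delta$. A situation $G$ is drawn from a finite set $\mathcal G$ according to a full-support distribution.

An agent who plays $i$ against $j$ observes $(i,j)$ and her own payoff. The payoff has distribution $F^\bullet(i,j,G)$ on $\mathbb R$, with finite mean $u_G(i,j)$. All payoff matrices are extended bilinearly to $\Delta^2$. We maintain *situation identifiability*:

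$$0<D_{KL}\big(F^\bullet(i,j,G)\,\|\,F^\bullet(i,j,G')\big)<\infty\qquad\text{for all } i,j \text{ and } G\ne G'.$$

This is vacuous when there is one situation. We suppress $G$ when it is fixed.

Residents (group $A$) and entrants (group $B$) have shares $p_A=1-\epsilon$ and $p_B=\epsilon$, and match uniformly at random. In each match, an agent from group $g$ independently emits a cue drawn from $\varphi_g\in\Delta(R)$, which only her opponent sees. The set $R$ is finite, each cue has positive probability for some group, and cues are informative: $\varphi_A\ne\varphi_B$.

Cues in $R_0=\operatorname{supp}\varphi_A$ are *ordinary*, and cues in $R_1=R\setminus R_0$ are *alarms*. Let $\lambda=\varphi_B(R_1)$. HL's setting has $\lambda=1$. In DEY's setting, where a type is either revealed or not, $\lambda$ is the probability of revelation.

### 2.2 Models and Parameters

A *model* is a compact metric space $\Theta$ of parameters. Each parameter $\theta$ conjectures a payoff distribution $F_\theta(i,j)$ on $\mathbb R$ for each action profile. We require that the mean $U_\theta(i,j)$ and the divergence

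$$K_\theta(i,j,G)=D_{KL}\big(F^\bullet(i,j,G)\,\|\,F_\theta(i,j)\big)$$

be finite and continuous in $\theta$. These are the counterparts of the conditions under which HL prove equilibrium existence. A model is *correctly specified* if it contains the truth for every situation. A *singleton* model has one parameter, and so amounts to a fixed preference.

Suppose an agent's matches produce action profiles with frequencies $w\in\Delta(X^2)$, her own action listed first. The *best-fitting* parameters minimize $\sum_{i,j}w(i,j)K_\theta(i,j,G)$. Her belief may be any distribution over them, so her subjective payoff matrix may be any element of

$$\mathcal V^\Theta_G(w)=\operatorname{conv}\{U_\theta:\theta\text{ is best-fitting at } w\text{ in }G\}.$$

### 2.3 Equilibrium Zeitgeists

A *rule* for group $g$ is a map $\sigma_g:R\to\Delta$. Against group $g'$, it induces the strategy $a_{gg'}=\sum_r\varphi_{g'}(r)\sigma_g(r)$. The group's data and its forecast of the opponent's play after cue $r$ are

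$$w_g=\sum_{g'}p_{g'}\,a_{gg'}\otimes a_{g'g},\qquad x_g(r)=\frac{\sum_{g'}p_{g'}\varphi_{g'}(r)\,a_{g'g}}{\sum_{g'}p_{g'}\varphi_{g'}(r)}.$$

**Definition 1.** An *equilibrium zeitgeist (EZ)* specifies, for each situation $G$ and group $g$, a rule $\sigma_g$ and a matrix $V_g\in\mathcal V^{\Theta_g}_G(w_g)$ such that $\sigma_g(r)$ maximizes $V_g(\cdot,x_g(r))$ for every cue $r$.

We abbreviate $(a_{AA},a_{AB},a_{BA},a_{BB})$ as $(s,a,t,b)$. In a given situation, residents and entrants earn

$$(1-\epsilon)u(s,s)+\epsilon u(a,t)\qquad\text{and}\qquad(1-\epsilon)u(t,a)+\epsilon u(b,b),$$

respectively. A group's *fitness* is the average of its payoff over situations. An EZ exists for every $\epsilon\in(0,1)$ (Lemma A.1).

### 2.4 Evolutionary Stability of Models

**Definition 2.** $\Theta_A$ is *evolutionarily stable* against $\Theta_B$ if, for all sufficiently small $\epsilon>0$, it has weakly higher fitness in every EZ. It is *universally stable* if it is evolutionarily stable against every model.

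The first notion is HL's. To describe what adherents do on their own, call $s\in\Delta$ a *convention* of $\Theta$ in $G$ if $s$ is a best response to itself under some $V\in\mathcal V^\Theta_G(s\otimes s)$.

### 2.5 Discussion

Agents maximize expected utility, and they believe that the game is the same against both groups. Their conjectures concern action profiles, so they understand that mixing is mere randomization. HL's abstract framework also permits conjectures that depend nonlinearly on mixed strategies. Our impossibility results do not cover those conjectures, or discontinuous models.

Within these limits, inference can make preferences respond to experience in any continuous way.

**Lemma 1.** *For each $G$, let $V_G:\Delta(X^2)\to\mathbb R^{X\times X}$ be continuous, and let $\kappa>0$. There is a model that has, in each situation $G$ and at each $w$, a unique best-fitting parameter. This parameter has payoff matrix $V_G(w)$ and divergence at most $\kappa$ at every action profile.*

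*Suppose in addition that there are actions $k_G$ with $V_G(w)(k_G,k_G)=u_G(k_G,k_G)$ for all $w$ and $G$. Then the model can be chosen so that the best-fitting parameter at $w=k_G\otimes k_G$ has zero divergence at $(k_G,k_G)$.*

The adherents of this model believe in rare, large gains and losses that never occur. Inference moves the probability of these events toward the profiles that the agents seldom see.

## 3 Illustrative Example

Each player can *give*, at a cost $c\in(0,1)$ to herself and a benefit of $1$ to her opponent, or *keep*. Residents always emit the same cue. Entrants emit an alarm with probability $\lambda>c$ and otherwise look like residents.

Let $m$ be the share of a resident's matches in which someone keeps. By Lemma 1, there is a model under which the perceived gain from keeping is

$$\Pr(\text{this opponent keeps})-3m.$$

Take any EZ with $\epsilon\le(\lambda-c)/6$. Let $D$ be the probability that an entrant keeps against a resident, and let $P$ be the probability that a resident keeps against an entrant.

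After the ordinary cue, the opponent keeps with probability at most $m/(1-\epsilon)\le2m$. So residents give after this cue: strictly prefer to if $m>0$, and do so by definition if $m=0$. Hence $m\le\epsilon(D+P)$.

After an alarm, either residents always keep, so that $P=\lambda$, or they are willing to give. In the second case $D\le3m\le(D+P)/2$, so $P\ge D$. Either way, $P\ge\lambda D$.

Residents therefore earn at least $1-c-\epsilon D$, while entrants earn at most $1-c-(1-\epsilon)(\lambda-c)D$. The model is universally stable.

Its adherents follow a norm whose tolerance, $3m$, moves with their experience. A fixed positive tolerance would be exploited by entrants who cheat slightly less than it allows. A fixed zero tolerance would admit an equilibrium in which residents keep against each other. Inference holds the tolerance above the cheating rate of an ordinary opponent and, until the entrant is adequately punished, below the cheating rate of the entrant.

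## 4 Universally Stable Models

### 4.1 When Does a Universally Stable Model Exist?

Entrants who play $s$ against residents can play, against each other, any strategy in

$$H(s)=\Big\{\sum_r\varphi_B(r)\tau(r)\ :\ \tau:R\to\Delta,\ \ \sum_r\varphi_A(r)\tau(r)=s\Big\}.$$

This set contains $(1-\lambda)s+\lambda\Delta$, and equals it when $s$ is pure.

**Definition 3.** A strategy $s$ is *handshake-proof* if $u(b,b)\le u(s,s)$ for all $b\in H(s)$. A *deterrent* for $s$ is a strategy $\hat a\in(1-\lambda)s+\lambda\Delta$ with $u(i,\hat a)\le u(s,s)$ for all $i\in X$. The deterrent is *strict* if all these inequalities are strict. A pure action is *admissible* if it is handshake-proof and has a deterrent.

Admissibility is condition (1). To state our genericity requirement, call $s$ *critical* if $u(i,s)+u(s,i)$ is constant over $i\in\operatorname{supp}s$.

**Definition 4.** The game $u$ is *generic* if:

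- (G1) there are finitely many critical strategies;
- (G2) for each critical $s$ that is not pure, $u(s,\cdot)$ is not constant on $\operatorname{supp}s$;
- (G3) each pure action that has a deterrent either has a strict deterrent or forms a strict symmetric Nash equilibrium.

**Lemma 2.** *For each $\lambda$, Lebesgue-almost every payoff matrix is generic.*

**Theorem 1.** *Suppose $u_G$ is generic for every situation $G$.*

1. *A universally stable model exists if and only if every situation has an admissible action. In every situation, every universally stable model has an admissible action among its conventions.*
2. *Given strategies $(s_G)_{G\in\mathcal G}$, there is a universally stable model whose only convention in each $G$ is $s_G$ if and only if each $s_G$ is an admissible pure action.*

Call $s$ *efficient* if it maximizes $u(s,s)$ over $\Delta$. When $\lambda=1$, the admissible actions are the pure efficient strategies, since any symmetric Nash strategy is a deterrent for them. When $\lambda=0$, they are the pure symmetric Nash equilibria. Raising $\lambda$ helps both handshakes and deterrence, so each action is admissible on a possibly empty interval of values of $\lambda$.

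The game of Section 3 is generic whenever $\lambda\ne c$. A universally stable model can uniquely sustain keeping when $\lambda=0$ and giving when $\lambda>c$. When $0<\lambda<c$, no model is universally stable. The threshold $\lambda=c$ is the one that Nowak and Sigmund (1998) obtain for indirect reciprocity.

To see why mixed conventions fail, consider entrants who copy whatever the residents play among themselves. Residents then make the same forecast after every cue, and they are indifferent among the actions they use. Inference can control the overall frequencies of these actions, but not their allocation across cues. By (G2), some allocation favors the entrants. The difficulty is that this allocation changes the residents' data, and hence their beliefs and their play. The proof uses a fixed-point argument to show that no continuous model escapes through this feedback.

### 4.2 Robustness of the Stable Model

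The sufficiency parts of Theorem 1 follow from (G3) and the next result, which does not need genericity.

**Theorem 2.** *For each $G$, let $k_G$ be a handshake-proof action that has a strict deterrent or forms a strict symmetric Nash equilibrium. There are $\bar\epsilon,\delta>0$ such that, for every $\kappa>0$, some model has the following properties.*

1. *Its only convention in $G$ is $k_G$. Its best-fitting parameter always has divergence at most $\kappa$ at every profile, and has zero divergence at $(k_G,k_G)$ when the data are $k_G\otimes k_G$.*
2. *For every entrant model, every $\epsilon\le\bar\epsilon$, every EZ, and every situation $G$, the residents earn weakly more than the entrants. They earn strictly more unless the entrants play $k_G$ against them.*
3. *For each $\epsilon\le\bar\epsilon$, part 2 remains true if $\varphi_A$ is replaced by any $\varphi_A'$ with $\varphi_A'(r)\ge\varphi_A(r)/2$ on $R_0$ and $\varphi'_A(r)\le\delta\epsilon\,\varphi_B(r)$ on $R_1$.*

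By part 1, residents who live on their own never see evidence against their beliefs. The proof of part 2 never uses the entrants' equilibrium conditions, so it covers entrants who follow any rule at all.

Part 3 addresses a discontinuity. If residents emit every alarm with some tiny probability, then $\lambda$ drops to zero and Theorem 1 leaves only Nash behavior. Part 3 shows that this failure is confined to correspondingly tiny invasions. If false alarms have likelihood ratio at most $\eta$, entrants have no advantage at any share in $[\eta/\delta,\bar\epsilon]$.

### 4.3 When Is Misinference Necessary for Stability?

For the rest of the main text, there is one situation.

**Proposition 1.** *Suppose the action $k$ is the only handshake-proof strategy, and $u(i,k)>u(k,k)$ for all $i\ne k$. Then no singleton model and no correctly specified model is universally stable.*

Consider a contribution game $u(i,j)=e_j-ce_i$ with $0<c<\lambda$. The contribution levels $e_i\in[0,1]$ are distinct and include $0$ and $e_k=1$. This game has three properties:

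- every deviation from $k$ is profitable;
- $k$ has a strict deterrent, namely contributing nothing with probability $\lambda$;
- $u(k,j)+u(j,k)>u(i,j)+u(j,i)$ for all $i\ne k$ and all $j$.

The last property makes $k$ efficient. It also implies that moving any other $s$ slightly toward $k$ raises $u(s,s)$, so $k$ is the only handshake-proof strategy. All three properties survive small changes in payoffs.

Theorem 2 and Proposition 1 therefore both apply on an open set of games, for any number of actions and any $\lambda>0$. HL show that misinference can be necessary for invading a rational society. Here it is necessary for resisting invasion, even with a single situation.

### 4.4 Stable Models Are Weak When Rare

**Proposition 2.** *Suppose the game has a strictly dominant action that is not handshake-proof. Let the residents hold the correctly specified singleton model, and let the entrants hold any universally stable model. For all sufficiently small $\epsilon$, the entrants have strictly lower fitness in every EZ.*

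A stable model must not settle on the dominant action when that action is all its adherents see. This is costly in a rational society. In the contribution games above, the models that can hold a population are therefore unable to enter a rational population in small numbers.

## 5 Evolutionary Stability of Mixed Conventions

Definition 2 requires residents to do well in every equilibrium. DEY instead emphasize post-entry equilibria in which incumbents continue to treat each other as before. We adapt this idea to conventions that do not vary across ordinary cues.

**Definition 5.** An EZ is *$s$-focal* if residents play $s$ after every ordinary cue. The strategy $s$ is *focally stable* if there are a resident model and an $\bar\epsilon>0$ with the following property. For every entrant model and every $\epsilon\le\bar\epsilon$, an $s$-focal EZ exists, and residents have weakly higher fitness in every such EZ.

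**Theorem 3.** *Consider any finite symmetric game.*

1. *A focally stable strategy is handshake-proof and has a deterrent. A handshake-proof strategy with a strict deterrent is focally stable.*
2. *If $\lambda=1$, a strategy is focally stable if and only if it is efficient.*
3. *Let $\lambda=1$, and fix $X$ and a distribution $\nu$ on $\mathbb R$ with finite mean. There is a single model that makes every efficient strategy focally stable, with $\bar\epsilon=1/2$, in every game on $X$ with $D_{KL}(F^\bullet(i,j)\|\nu)<\infty$ for all $i,j$. Its adherents play $a=t$ in every EZ, focal or not, at every $\epsilon\in(0,1)$.*

Thus the same two conditions govern both criteria, and the focal selection removes the restriction to pure actions. Part 2 contrasts with fixed expected-utility preferences, for which DEY find $2\times2$ games with no stable outcome.

The model in part 3 relies on the fact that play among residents generates symmetric data. Any asymmetry must come from the entrants, and the residents' beliefs adjust until it disappears.

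## 6 Concluding Discussion

In generic finite symmetric games, we have determined when selection among models has a resting point and what behavior can be uniquely sustained there. The answer depends on the cue structure only through the chance of a conclusive cue. In an open set of social dilemmas, any model that resists all entrants must be misspecified and must learn.

The analysis has limits. Like HL, we study steady states and do not prove that learning converges to them. We consider one resident model and one entrant model at a time, so games with no admissible action might still support stable mixtures of models. Finally, our stable models are constructed for the purpose. Whether familiar biases generate a similar moving tolerance remains open.

## Appendix A: Omitted Proofs from the Main Text

Throughout, $\|\cdot\|$ is the Euclidean norm, and $x_j$ is the probability that the strategy $x$ assigns to action $j$.

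### A.1 Proof of Lemma 1

Let $\Theta=\mathcal G\times\Delta(X^2)$. Set $n_G(i,j)=1$ at every profile, except that $n_G(k_G,k_G)=0$ under the additional hypothesis. Choose $\beta>0$ so that $3\beta$ is smaller than $\kappa$ and smaller than every divergence in the identifiability condition. For $(G,\theta)\in\Theta$, define

$$\ell_{G,\theta}(i,j)=\beta\big(\|\theta-i\otimes j\|^2+n_G(i,j)\big)\in[0,3\beta],$$

$$\mu_{G,\theta}(i,j)=u_G(i,j)+\frac{V_G(\theta)(i,j)-u_G(i,j)}{1-e^{-\ell_{G,\theta}(i,j)}}.$$

The fraction is read as zero where $n_G(i,j)=0$. Elsewhere $\ell\ge\beta$, so $\mu$ is bounded.

Choose $M>\sup|\mu|$ such that neither $M$ nor $-M$ is an atom of any true payoff distribution. Let $Q(\mu)$ be the distribution on $\{-M,M\}$ with mean $\mu$. Suppressing the arguments of $\ell$ and $\mu$, put

$$F_{G,\theta}(i,j)=e^{-\ell}F^\bullet(i,j,G)+(1-e^{-\ell})\,Q(\mu).$$

This distribution has mean $V_G(\theta)(i,j)$. Since $Q(\mu)$ is singular with respect to every true distribution, the divergence in a true situation $G^*$ is

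$$K_{G,\theta}(i,j,G^*)=\ell_{G,\theta}(i,j)+D_{KL}\big(F^\bullet(i,j,G^*)\,\|\,F^\bullet(i,j,G)\big).$$

Both the mean and the divergence are finite and continuous in the parameter. By the choice of $\beta$, every best-fitting parameter has $G=G^*$. Moreover,

$$\sum_{i,j}w(i,j)\|\theta-i\otimes j\|^2=\|\theta-w\|^2+1-\|w\|^2,$$

so the unique best-fitting parameter is $(G^*,w)$. Its divergence at $(i,j)$ is $\ell_{G^*,w}(i,j)$, which gives the remaining claims. ∎

### A.2 Proof of Lemma 2

Write $\Sigma=u+u^\top$ and $N=u-u^\top$.

For (G1), a critical strategy with support $I$ solves a square linear system: $\Sigma(i,s)=\mu$ for $i\in I$ and $\sum_{i\in I}s_i=1$, in the unknowns $(s_I,\mu)$. Its determinant is a polynomial in $\Sigma$ that is nonzero at the identity matrix. So for almost every $\Sigma$, each support carries at most one critical strategy.

For (G2), fix such a $\Sigma$ and a critical $s$ with $|I|\ge2$. If $u(s,\cdot)$ is constant on $I$, then so is $N(s,\cdot)$, and the constant is zero because $N(s,s)=0$. This is a nontrivial linear restriction on the skew-symmetric matrix $N$, since it fails for $N=i\otimes j-j\otimes i$ with distinct $i,j\in I$. By Fubini's theorem, (G2) holds almost everywhere.

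For (G3), fix $k$. The games in which $(k,k)$ is a Nash equilibrium but not a strict one form a null set. Suppose $(k,k)$ is not a Nash equilibrium, and consider the line of games $u^x(i,j)=u(i,j)+x\mathbf 1\{j\ne k\}$. A deterrent for $k$ in $u^x$ must differ from $k$, so it is a strict deterrent in $u^{x'}$ for every $x'<x$. At most one game on this line therefore has a deterrent for $k$ but no strict one. Fubini's theorem completes the proof. ∎

### A.3 Proof of Theorem 1

**Lemma A.1.** *Every model has a convention in every situation, and an EZ exists for every pair of models and every $\epsilon\in(0,1)$. If $\epsilon\to0$ along a sequence of EZs for a fixed pair of models, then every limit point of $s$ is a convention of $\Theta_A$.*

*Proof.* By the maximum theorem, $\mathcal V^\Theta_G$ is upper hemicontinuous, with nonempty, convex, compact values. Data and forecasts are continuous in the rules. Kakutani's theorem, applied to $(s,V)$ and to $(\sigma_A,\sigma_B,V_A,V_B)$, gives the existence claims.

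For the last claim, pass to a subsequence along which $\sigma_A$ and $V_A$ converge. The data converge to $s\otimes s$, and the forecast after each ordinary cue converges to $s$. So the limit matrix lies in $\mathcal V^{\Theta_A}_G(s\otimes s)$. Under this matrix, each limit $\sigma_A(r)$ with $r\in R_0$ is a best response to $s$, and hence so is their average $s$. ∎

Lemma 1 with $V_G\equiv0$ gives an *indifferent* model, for which every rule is optimal. Suppose that, for arbitrarily small $\epsilon$, indifferent entrants earn strictly more than the residents in some equilibrium of *one* situation. Then the resident model is not universally stable. Indeed, in each other situation both groups can play a resident convention after every cue, which is an equilibrium with equal payoffs. We may therefore work in a fixed situation.

Since cues are informative, some $E\subset R$ has $\varphi_B(E)>\varphi_A(E)$. Let $\xi(r)=\mathbf 1\{r\in E\}-\varphi_A(E)$. Then

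$$|\xi|\le1,\qquad\sum_r\varphi_A(r)\xi(r)=0,\qquad\bar\xi:=\sum_r\varphi_B(r)\xi(r)>0.$$

**Lemma A.2.** *Every convention of a universally stable model is handshake-proof. Every handshake-proof strategy is critical.*

*Proof.* Let $s$ be a convention and let $b\in H(s)$. Let the residents play $s$ after every cue, and let indifferent entrants use a rule that induces $s$ against residents and $b$ against entrants. The residents' data are $s\otimes s$ and all their forecasts equal $s$, so this is an equilibrium for every $\epsilon$. The entrants' advantage is $\epsilon[u(b,b)-u(s,s)]$, which must be nonpositive.

Now let $s$ be handshake-proof and let $i,j\in\operatorname{supp}s$. For small $|x|$, the rule $\tau(r)=s+x\xi(r)(i-j)$ shows that $s+x\bar\xi(i-j)\in H(s)$. The first-order condition at $x=0$ is $u(i,s)+u(s,i)=u(j,s)+u(s,j)$. ∎

We now prove the theorem. Sufficiency in both parts follows from (G3) and Theorem 2. For necessity in both parts, it is enough to show that a universally stable model $\Theta$ has an admissible action among its conventions. Suppose it does not.

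*Step 1: The entrants' behavior.* By Lemma A.2 and (G1), $\Theta$ has finitely many conventions, all handshake-proof and critical. Surround them by small, disjoint closed balls in $\Delta$.

A pure convention $k$ is not admissible, so it has no deterrent. By the minimax theorem, some $t^k\in\Delta$ satisfies

$$u(t^k,a)>u(k,k)\qquad\text{for all }a\in(1-\lambda)k+\lambda\Delta.\tag{A.1}$$

For each non-pure convention $\bar s$, use (G2) to choose $i,j\in\operatorname{supp}\bar s$ with $u(\bar s,i)>u(\bar s,j)$. On the ball around $\bar s$, define

$$\Psi_r(s)=s+\min\{s_i,s_j\}\,\xi(r)\,(i-j).$$

Then $\Psi_r(s)\in\Delta$, its support lies in that of $s$, and $\sum_r\varphi_A(r)\Psi_r(s)=s$.

Choose a continuous map $T:\Delta\to\Delta$ that equals $t^k$ on the ball around each pure convention $k$ and is the identity on the other balls. Such a map exists by Tietze's extension theorem, followed by projection onto $\Delta$. Choose also a continuous $\chi:\Delta\to[0,\infty)$ that is positive exactly on the interiors of the balls around the non-pure conventions. The indifferent entrants will play $t=T(s)$ after every cue.

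*Step 2: A fixed point.* Fix $\epsilon$. A resident rule $\sigma$ determines $s$, $a$, $t=T(s)$, the data $w_A$, and the forecasts $x_A(r)$, all continuously. Map $(\sigma,V)$ to the set of pairs $(\sigma',V')$ with $V'\in\mathcal V^\Theta(w_A)$ and

$$\sigma'(r)\in\arg\max_{\alpha\in\Delta}\Big\{V(\alpha,x_A(r))-\chi(s)\|\alpha-\Psi_r(s)\|^2\Big\}\quad\text{for all } r.\tag{A.2}$$

The penalty is taken to be zero where $\chi(s)=0$. The objective is jointly continuous and is concave in $\alpha$. Kakutani's theorem therefore gives a fixed point $(\sigma,V)$ in $\Delta^R\times\operatorname{conv}\{U_\theta:\theta\in\Theta\}$.

*Step 3: The fixed point is an equilibrium, and $\sigma(r)=\Psi_r(s)$ for all $r$ if $\chi(s)>0$.* This is immediate if $\chi(s)=0$. If $\chi(s)>0$, then $t=s$, so every forecast equals $s$. Comparing $\sigma(r)$ with $\Psi_r(s)$ in (A.2) gives

$$V(\sigma(r),s)-V(\Psi_r(s),s)\ge\chi(s)\|\sigma(r)-\Psi_r(s)\|^2.$$

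The left side averages to zero under $\varphi_A$. Hence $\sigma(r)=\Psi_r(s)$ for all $r\in R_0$.

The penalty has zero gradient at $\Psi_r(s)$. So for $r\in R_0$, the first-order condition for (A.2) says that $\sigma(r)$ maximizes $V(\cdot,s)$. Their average $s$ does too, and so does every strategy supported in $\operatorname{supp}s$. Thus, for every $r\in R$, $\Psi_r(s)$ maximizes $V(\cdot,s)$ and is the unique solution of (A.2). This proves the claim.

*Step 4: The entrants do better.* Let $\epsilon\to0$ along a sequence for which these resident rules converge. By Lemma A.1, $s$ converges to a convention $\bar s$. The residents' payoff converges to $u(\bar s,\bar s)$.

If $\bar s=k$ is pure, the limit rule plays $k$ on $R_0$, so the limit of $a$ lies in $(1-\lambda)k+\lambda\Delta$. Eventually $t=t^k$, and (A.1) shows that the entrants' limit payoff exceeds $u(k,k)$.

If $\bar s$ is not pure, then eventually $\chi(s)>0$. By Step 3, the entrants' payoff converges to

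$$u(\bar s,\bar s)+\min\{\bar s_i,\bar s_j\}\,\bar\xi\,\big[u(\bar s,i)-u(\bar s,j)\big]>u(\bar s,\bar s).$$

Both cases contradict universal stability. ∎

### A.4 Proof of Theorem 2

Change units so that all mean payoffs lie in $[0,1]$. Choose $\gamma\in(0,1]$ so that, in every situation, the strict inequalities in the hypothesis hold with slack at least $\gamma$. Put

$$\underline\varphi=\tfrac12\min_{r\in R_0}\varphi_A(r),\qquad C=\frac4{\underline\varphi}\ge8,\qquad\delta=\frac\gamma8,\qquad\bar\epsilon=\frac{\delta^2}{8C}.$$

Fix a situation, and write $k=k_G$ and $v=u(k,k)$. We will define a continuous map $V(\cdot)$ with $V(w)(k,k)=v$. Lemma 1 then supplies the model and the claims about divergence. We prove parts 2 and 3 together, working with any $\varphi_A'$ as in part 3. The distribution $\varphi_A$ itself is one of these.

For $x\in\Delta$, let $d(x)=1-x_k$. For data $w$, define

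$$m=1-w(k,k),\qquad z_j=\sum_{i\ne k}w(j,i),\qquad y=\sum_{j\in X}z_j.$$

In an EZ with $\epsilon\le\bar\epsilon$, write $S=d(s)$, $P=d(a)$, $D=d(t)$, and $D_r=d(x_A(r))$. Each $D_r$ is a weighted average of $S$ and $D$. At the residents' data,

$$y=(1-\epsilon)S+\epsilon D,\qquad z_j=(1-\epsilon)s_jS+\epsilon a_jD,$$

$$\max\{y,\epsilon P\}\le m\le2S+\epsilon(D+P).\tag{A.3}$$

The residents earn at least $v-m$. After each ordinary cue, the entrants deviate from $k$ with probability at most $D/\underline\varphi$. So $b$ is within total variation distance $D/\underline\varphi$ of $(1-\lambda)k+\lambda\Delta$. Since $k$ is handshake-proof, $u(b,b)\le v+2D/\underline\varphi=v+CD/2$. The residents' payoff advantage is therefore at least

$$(1-\epsilon)\big[v-u(t,a)\big]-m-\epsilon CD/2.\tag{A.4}$$

**Case 1: $(k,k)$ is a strict Nash equilibrium.** Let $V(w)(j,i)=v-\mathbf 1\{j\ne k\}$. Residents always play $k$, so $k$ is the only convention, $m=\epsilon D$, and $u(t,a)\le v-\gamma D$. Then (A.4) is at least $D(\gamma/2-\epsilon-\epsilon C/2)$. This is nonnegative, and it is positive if $D>0$.

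**Case 2: $k$ has a strict deterrent $\hat a$.** Then $\hat a\ne k$, so $\lambda>0$ and $J=\{j\ne k:\hat a_j>0\}$ is nonempty. Define

$$V(w)(j,i)=\begin{cases}v,&j=k,\\[2pt] v+\mathbf 1\{i\ne k\}\,\big(y-z_j/\hat a_j\big)-Cm^2,&j\in J,\\[2pt] v-Cm^2,&\text{otherwise.}\end{cases}$$

The term $Cm^2$ creates the moving tolerance. The term $z_j/\hat a_j$ makes a punishment less attractive when it is used too often relative to $\hat a$. After cue $r$, the perceived gain from playing $j\in J$ instead of $k$ is

$$g_j(r)=D_r\big(y-z_j/\hat a_j\big)-Cm^2.$$

At data $s\otimes s$ with $s\ne k$, we have $0<d(s)=y\le m$, so $k$ is the unique best response to $s$. At data $k\otimes k$, the matrix is constant. Hence $k$ is the only convention.

Now take an EZ. If $m=0$, then $s=a=t=k$ and (A.4) is zero. Suppose $m>0$, so that residents use no action outside $J\cup\{k\}$. We show that (A.4) is positive.

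*Step 1: Residents play $k$ after ordinary cues.* An ordinary cue $r$ has probability at least $\underline\varphi/2$, and the expectation of $D_r$ over cues is $y$. Thus $D_r\le2y/\underline\varphi=Cy/2$, and $g_j(r)\le Cy^2/2-Cm^2<0$. The bound on false alarms now gives

$$s_j\le\delta\epsilon\,a_j\quad(j\ne k),\qquad S\le\delta\epsilon P.\tag{A.5}$$

*Step 2: Punishments are nearly proportional to $\hat a$.* We claim that $D>0$ and that, for some $h\ge0$,

$$z_j=h\,\epsilon D\,\hat a_j\qquad\text{and}\qquad a_j\le h\hat a_j\le(1+\delta)a_j\qquad\text{for all }j\in J.\tag{A.6}$$

If $P=0$, then $S=0$ and $m=\epsilon D$, so the claim holds with $h=0$.

Suppose $P>0$. At any cue $r$ where some $j\in J$ is used, $g_j(r)\ge0$. This forces $D_ry\ge Cm^2$, so $D_r\ge Cm$. Since $m\ge S/2$ and $m>0$, we get $D_r>S$, and therefore

$$D\ge D_r\ge Cm\ge\epsilon P>0.$$

By (A.5), $s_jS\le\delta^2\epsilon^2Pa_j\le\delta\epsilon Da_j$. Hence

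$$\epsilon Da_j\le z_j\le(1+\delta)\epsilon Da_j\qquad\text{for all }j\in J.\tag{A.7}$$

Any $j\in J$ with $a_j>0$ is used at a cue with $D_r>0$, so it minimizes $z_j/\hat a_j$ over $J$. By (A.7), this minimum is positive. So every $j\in J$ has $z_j>0$, hence $a_j>0$, and hence attains the minimum. Write the common value as $h\epsilon D$. Then (A.7) gives (A.6).

Summing (A.6) over $J$, and then using (A.3) and (A.5), we obtain

$$P\le h\,d(\hat a)\le h\lambda,\qquad m\le2\epsilon(D+h).\tag{A.8}$$

*Step 3: Punishment has the right intensity.* We claim that

$$|1-h|\,D\le\delta(D+h).\tag{A.9}$$

If $h>1$, some punishment is used, which requires $y>h\epsilon D$. Since $y\le S+\epsilon D$, we get $(h-1)D\le S/\epsilon\le\delta P\le\delta h$.

If $h<1$, then $P<\lambda$, so $k$ is used after some alarm $r$. There $g_j(r)\le0$ for $j\in J$. After an alarm, the opponent is an entrant with probability at least $1/(1+\delta)\ge1/2$, so $D_r\ge D/2$. Also $y-z_j/\hat a_j\ge(1-h)\epsilon D$. Therefore

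$$\tfrac12(1-h)\epsilon D^2\le Cm^2\le4C\epsilon^2(D+h)^2.$$

It follows that $(1-h)^2D^2\le8C\epsilon(D+h)^2\le\delta^2(D+h)^2$, which proves (A.9).

By (A.9), $D\le hD+|1-h|D\le h+\delta(D+h)$. Consequently

$$0<D\le2h,\qquad|1-h|D\le3\delta h,\qquad m\le6\epsilon h.$$

*Step 4: The payoff comparison.* Write

$$a=(1-h)k+h\hat a+\sum_{j\in J}(h\hat a_j-a_j)(k-j).$$

By (A.6), the coefficients in the sum are nonnegative and total at most $\delta P\le\delta h$. We have $|u(t,k)-v|\le D$ and $u(t,\hat a)\le v-\gamma$. By linearity,

$$u(t,a)-v\le|1-h|D-\gamma h+\delta h\le-4\delta h.$$

So (A.4) is at least $\big(2\delta-(6+C)\epsilon\big)h$. This is positive, because $(6+C)\bar\epsilon\le\delta^2/4$. Finally, $t\ne k$ implies $m>0$, which gives the claim of strictness. ∎

### A.5 Proof of Proposition 1

By Lemmas A.1 and A.2, $k$ is the unique convention of any universally stable model.

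In a correctly specified model, the truth is always best-fitting. So every symmetric Nash equilibrium of $u$ is a convention. Such an equilibrium exists and differs from $k$, so the model is not universally stable.

Now consider a singleton model with matrix $V$ whose only convention is $k$. We use trembles, as in Selten (1975). Let $\pi$ be the uniform strategy. For $\eta\in(0,1)$, Kakutani's theorem gives a strategy $s^\eta$ that is a best response under $V$ to $t^\eta=(1-\eta)s^\eta+\eta\pi$.

As $\eta\to0$, every limit point of $s^\eta$ is a convention, so $s^\eta\to k$. Fix $\eta$ with $k\in\operatorname{supp}s^\eta$. Then $k$ is a best response to $t^\eta$ and to $k$, and hence to every mixture of the two.

So for every $\epsilon$, it is an EZ for the residents always to play $k$ and for indifferent entrants always to play $t^\eta$. Since $t^\eta\ne k$, we have $u(t^\eta,k)>u(k,k)$. The entrants therefore earn strictly more for small $\epsilon$. ∎

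### A.6 Proof of Proposition 2

Let $j$ be the dominant action. The residents play it after every cue. Suppose the entrants earn weakly more along a sequence of EZs with $\epsilon\to0$, and pass to a subsequence along which their rules and matrices converge.

In the limit, $u(t,j)\ge u(j,j)$, so $t=j$ by strict dominance. The entrants' data thus converge to $j\otimes j$. After each ordinary cue, both their forecast and their play converge to $j$. By upper hemicontinuity, $j$ is a convention of the entrant model. Since $j$ is not handshake-proof, this contradicts Lemma A.2. ∎

### A.7 Proof of Theorem 3

*Part 1, necessity.* Let $s$ be focally stable. By Lemma A.1, it is a convention of the resident model. The equilibria constructed in the proof of Lemma A.2 are $s$-focal, so $s$ is handshake-proof.

Suppose $s$ has no deterrent. By the minimax theorem, some $t^*$ satisfies $u(t^*,a)>u(s,s)$ for all $a\in(1-\lambda)s+\lambda\Delta$. Use Lemma 1 to give the entrants the matrix $V(w)(i,j)=t^*_i-\bar w_i$, where $\bar w$ is the marginal of $w$ on their own action.

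In any EZ, $\bar w$ is supported on the maximizers of $t_i^*-\bar w_i$. If this maximum were positive, summing over the support of $\bar w$ would give $t^*$ a total mass above one. So $\bar w=t^*$, that is, $(1-\epsilon)t+\epsilon b=t^*$. In an $s$-focal EZ, $a\in(1-\lambda)s+\lambda\Delta$. The entrants therefore earn strictly more for small $\epsilon$, a contradiction.

*Part 1, sufficiency.* Normalize mean payoffs to $[0,1]$ and let $v=u(s,s)$. Let $\hat a=(1-\lambda)s+\lambda\hat\alpha$ be a deterrent with slack $\gamma\in(0,1]$, and note that $\hat a\ne s$. Let $D(t)$ be the total variation distance from $t$ to $s$. Define

$$h(t)=\min\{1,2D(t)/\gamma\},\qquad\rho(t)=s+h(t)(\hat a-s).$$

Then $D(t)\le h(t)$, and $\rho(t)=s$ if and only if $t=s$. Also,

$$u(t,\rho(t))-v\le(1-h(t))D(t)-\gamma h(t)\le-\gamma h(t)/2.\tag{A.10}$$

Let $Z$ be the compact set of all data $(1-\epsilon')\,s\otimes s+\epsilon'\rho(t')\otimes t'$ with $\epsilon'\in[0,1]$ and $t'\in\Delta$. Fix $i_0\in\operatorname{supp}s$. Use Lemma 1 to give the residents the matrix

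$$V(w)(i,j)=-\mathbf 1\{i=i_0\}\operatorname{dist}(w,Z).$$

To see that an $s$-focal EZ exists, let the residents play $s$ on $R_0$ and $(1-h(t))s+h(t)\hat\alpha$ on $R_1$. This rule is continuous in the entrants' rule and gives $a=\rho(t)$. Kakutani's theorem yields a rule and a matrix that satisfy the entrants' equilibrium conditions. The residents' data lie in $Z$, so their matrix is zero and their rule is optimal.

Next, take any $s$-focal EZ. Action $i_0$ is used, so the residents' data lie in $Z$. Thus, for some $\omega\ge0$ and $t'\in\Delta$,

$$a\otimes t-s\otimes s=\omega\big(\rho(t')\otimes t'-s\otimes s\big).$$

Taking marginals gives $a-s=\omega(\rho(t')-s)$ and $t-s=\omega(t'-s)$. Substituting these back gives

$$(\omega^2-\omega)\,(\rho(t')-s)\otimes(t'-s)=0.$$

So $\omega\in\{0,1\}$ or $t'=s$. In each case, $a=\rho(t)$.

Hoffman's (1952) bound states that the distance from a point to the nonempty solution set of a fixed finite system of linear equations and inequalities is at most a constant times the violation of that system. Apply it to the set of rules $\tau$ with $\sum_r\varphi_A(r)\tau(r)=s$. Since $s$ is handshake-proof, we get $u(b,b)\le v+LD(t)$ for a constant $L$ that does not depend on the entrants or on $\epsilon$.

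The residents earn at least $v-2\epsilon h(t)$. By (A.10), their advantage is at least

$$\big[(1-\epsilon)\gamma/2-(2+L)\epsilon\big]h(t),$$

which is nonnegative for small $\epsilon$.

*Part 3.* Repeat the construction in Appendix A.1 with $\Theta=\Delta(X^2)$ and $n\equiv1$, using $\nu$ and its mean in place of $F^\bullet(i,j,G)$ and $u_G(i,j)$. Choose $\pm M$ to avoid the atoms of $\nu$, and take

$$V(w)=w^\top-w.$$

This model does not depend on the game. Its divergence at $(i,j)$ is $\ell_\theta(i,j)+D_{KL}(F^\bullet(i,j)\|\nu)$, so the unique best-fitting parameter is again $\theta=w$.

In any EZ, $s\otimes s$ is symmetric, so $V_A=\epsilon(t\otimes a-a\otimes t)$. Since $\lambda=1$, entrants emit only alarms, after which the forecast is $t$. Hence $a$ is a best response to $t$, and

$$0=V_A(t,t)\le V_A(a,t)=-\tfrac\epsilon2\|a\otimes t-t\otimes a\|^2.$$

So $a\otimes t=t\otimes a$, and taking marginals gives $a=t$.

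Let $s$ be efficient. An $s$-focal EZ exists by the argument in part 1, with residents playing $s$ on $R_0$ and $t$ on $R_1$, which makes $V_A=0$. In every $s$-focal EZ with $\epsilon\le1/2$, the residents' advantage is

$$(1-\epsilon)\big[u(s,s)-u(t,t)\big]+\epsilon\big[u(t,t)-u(b,b)\big]\ge(1-2\epsilon)\big[u(s,s)-u(t,t)\big]\ge0.$$

*Part 2.* When $\lambda=1$, we have $H(s)=\Delta$, so handshake-proofness is efficiency. Necessity follows from part 1. Sufficiency follows from part 3, taking $\nu$ to be the average of the true payoff distributions over action profiles. ∎
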